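# A short proof of the convergence of the inexact proximal gradient method to sharp minima

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pătraşcu proved that, under gradient errors of size $\delta$, the proximal gradient method drives the squared gradient mapping down to $\mathcal O(1/k^2+\delta^2)$. From this he deduced finite convergence to sharp minima. We prove the rate, with smaller constants, from one descent inequality and the choice of one index. A separate one-step argument gives finite convergence with the optimal noise threshold and iteration count.

*Keywords:* Proximal gradient method, Persistent noise, Weak sharp minima

## 1. Introduction

This note concerns the composite problem

$$F^*=\min_{x\in\mathbf R^n}\;F(x):=f(x)+h(x), \tag{1}$$

where $h$ is proper, closed and convex, $f$ is convex and differentiable on an open convex set containing $\operatorname{dom}h$, and the optimal set $X^*$ is nonempty. The minima are called weak sharp, with modulus $\sigma_F>0$, when

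$$F(x)\ge F^*+\sigma_F\operatorname{dist}_{X^*}(x)\qquad\forall x\in\operatorname{dom}F. \tag{2}$$

Under (2), the exact proximal point method terminates finitely [2, 3], and subgradient methods tolerate persistent errors smaller than $\sigma_F$ [5, 11]. Pătraşcu [7] studied the proximal gradient method with stepsize $\alpha$ and gradient errors bounded by $\delta$. His main theorem [7, Theorem 3], which does not require (2), bounds the gradient mapping $\mathcal G$ along the iterates:

$$\min_{0\le j\le k}\|\mathcal G(x^j)\|^2\le 12\,\frac{\operatorname{dist}^2_{X^*}(x^0)}{(k^2-2)\alpha^2}+\frac{29}{2}\delta^2\qquad\forall k>2. \tag{3}$$

Its consequence [7, Corollary 5] is termination in $\mathcal O(\operatorname{dist}_{X^*}(x^0)/(\alpha\sigma_F))$ steps when (2) holds and $\delta<\sigma_F/5$.

The proof in [7], the only earlier one we know of, starts from a cocoercivity estimate and a comparison of exact and perturbed subgradients. It then derives a distance recurrence, obtains a rate in function values by a case distinction, and sums over the second half of the run. Our proof of (3) follows the minimum value of the model that defines each step. It needs no subgradients, no cocoercivity and no intermediate rate. Finite termination is then proved directly, for every $\delta<\sigma_F$.

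**Notations and preliminaries.** We write $\pi_{X^*}$ for the projection onto $X^*$ and

$$\operatorname{prox}_{h,\alpha}(x)=\arg\min_z\; h(z)+\frac1{2\alpha}\|z-x\|^2$$

for the proximal operator, which is nonexpansive [12]. As in [7], $\nabla f$ is assumed $L_f$-Lipschitz on $\operatorname{dom}F$, so that

$$0\le f(z)-f(x)-\langle\nabla f(x),z-x\rangle\le\frac{L_f}{2}\|z-x\|^2\qquad\forall x,z\in\operatorname{dom}F. \tag{4}$$

We also use the quadratic growth of strongly convex functions: if $Q-\|\cdot\|^2$ is proper and convex and $p$ minimizes $Q$, then

$$Q(p)+\|z-p\|^2\le Q(z)\qquad\forall z. \tag{5}$$

## 2. Inexact Proximal Gradient Method

For a fixed stepsize $\alpha>0$, the exact update and the gradient mapping are

$$\mathcal T(x)=\operatorname{prox}_{h,\alpha}(x-\alpha\nabla f(x)),\qquad \mathcal G(x)=\frac1\alpha(\mathcal T(x)-x).$$

The inexact method allows arbitrary gradient errors of norm at most $\delta\ge 0$.

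> **Algorithm 1 (IPGM).** Start from $x^0\in\operatorname{dom}F$. For $k=0,1,\dots$:
>
> 1. Obtain $g(x^k)$ with $\|g(x^k)-\nabla f(x^k)\|\le\delta$.
> 2. Set $x^{k+1}=\operatorname{prox}_{h,\alpha}(x^k-\alpha g(x^k))$.

If $\nabla f$ is $L_f$-Lipschitz on all of $\mathbf R^n$, the proofs below apply to any $x^0\in\mathbf R^n$. Nonexpansiveness of the proximal operator gives

$$\|x^{k+1}-\mathcal T(x^k)\|\le\alpha\delta. \tag{6}$$

**Theorem 1.** *Let $0<\alpha\le1/L_f$, $k\ge1$ and $\rho=\operatorname{dist}_{X^*}(x^0)/(k\alpha)$. Then the IPGM iterates satisfy*

$$\min_{1\le j\le k}\|\mathcal G(x^j)\|^2\;\le\;\delta^2+2\rho(\rho+\delta)\;\le\;3\,\frac{\operatorname{dist}^2_{X^*}(x^0)}{k^2\alpha^2}+2\delta^2 .$$

*In particular, (3) holds.*

*Proof.* The point $\mathcal T(x^i)$ minimizes the model

$$Q_i(z)=2\alpha\big[f(x^i)+\langle\nabla f(x^i),z-x^i\rangle+h(z)-F^*\big]+\|z-x^i\|^2 .$$

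Let $\varphi_i$ be the minimum value. By (4) and $\alpha L_f\le1$,

$$0\le 2\alpha(F(z)-F^*)\le Q_i(z)\le2\alpha(F(z)-F^*)+\|z-x^i\|^2\qquad\forall z\in\operatorname{dom}F. \tag{7}$$

The iterate $x^{i+1}$ minimizes $Q_i+2\alpha\langle g(x^i)-\nabla f(x^i),\cdot\rangle$. Apply (5) to this function at $z=\mathcal T(x^i)$. With $t=\|x^{i+1}-\mathcal T(x^i)\|$, this gives $Q_i(x^{i+1})\le\varphi_i+2\alpha\delta t-t^2\le\varphi_i+\alpha^2\delta^2$. Hence, for every $i\ge0$,

$$\varphi_{i+1}+\alpha^2\|\mathcal G(x^{i+1})\|^2\overset{(5)}{\le}Q_{i+1}(x^{i+1})\overset{(7)}{\le}Q_i(x^{i+1})\le\varphi_i+\alpha^2\delta^2. \tag{8}$$

Now put $x^*=\pi_{X^*}(x^0)$ and $r_j=\|x^j-x^*\|$. Since $r_0=k\alpha\rho$, the first $k$ steps cannot all reduce this distance by more than $\alpha\rho$. Let $i<k$ be the first index with $r_i-r_{i+1}\le\alpha\rho$, and let $s=\|\mathcal T(x^i)-x^*\|$. The choice of $i$ and (6) give

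$$r_i\le(k-i)\alpha\rho,\qquad r_i-s\le\alpha(\rho+\delta).$$

Sum (8) over the indices $i,\dots,k-1$ and use $\varphi_k\ge0$. Then bound $\varphi_i$ by (5) and (7) at $z=x^*$:

$$
\begin{aligned}
(k-i)\alpha^2\Big(\min_{1\le j\le k}\|\mathcal G(x^j)\|^2-\delta^2\Big)&\le\varphi_i\le r_i^2-s^2\\
&\le2r_i(r_i-s)\le2(k-i)\alpha^2\rho(\rho+\delta).
\end{aligned}
$$

Dividing by $(k-i)\alpha^2$ proves the first inequality. The second follows from $2\rho\delta\le\rho^2+\delta^2$. $\square$

**Remark 2.** The condition $\alpha\le1/L_f$ is absent from the statement of [7, Theorem 3], but is invoked in its proof. Some restriction is necessary. For $f(x)=x^2/2$, $h=0$, $\alpha=2$ and exact gradients, we have $|\mathcal G(x^k)|=|x^0|$ for all $k$. If $x^0\ne0$, this violates (3) for small $\delta$ and large $k$.

**Remark 3.** Up to scaling and a shift, $\varphi_i$ is the forward-backward envelope of Patrinos and Bemporad [9] at $x^i$. This envelope was applied to inexact methods in [1]. Bounding gradients by the descent that remains after an intermediate iterate is an idea found in Nesterov [6] and used in [7]. The proof in [7] also singles out an index, the first at which the distance to $X^*$ fails to decrease. With the threshold $\alpha\rho$ in place of zero, the factor $k-i$ cancels and the case distinction disappears.

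We turn to finite termination. Under (2), a small value of $\|\mathcal G(x^i)\|$ certifies that the exact update $\mathcal T(x^i)$ is optimal. The next argument treats the noisy iterate itself and is independent of Theorem 1. Like [7], it uses the standard cocoercivity inequality

$$\|\nabla f(x)-\nabla f(w)\|^2\le L_f\langle\nabla f(x)-\nabla f(w),x-w\rangle. \tag{9}$$

By the Baillon–Haddad theorem, (9) holds on every open convex set on which $f$ is convex with $L_f$-Lipschitz gradient [10, Theorem 3.1]. We may therefore assume it on $\operatorname{dom}F$. Indeed, restricting the problem to the affine hull of $\operatorname{dom}F$, and projecting $\nabla f$ and $g$ accordingly, preserves the iterates and all hypotheses. Then $\operatorname{dom}F$ has nonempty interior, and (9) extends from the interior by continuity.

Expanding the square in $\|x-w-\alpha(\nabla f(x)-\nabla f(w))\|^2$ and using (9) shows that $I-\alpha\nabla f$ is nonexpansive on $\operatorname{dom}F$ for $\alpha\le2/L_f$. Also, $\nabla f$ is constant on $X^*$ (cf. [4]). Indeed, $-\nabla f(x)\in\partial h(x)$ on $X^*$, so by monotonicity of $\partial h$ the right side of (9) is nonpositive for $x,w\in X^*$.

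**Lemma 4.** *Let (2) hold and $0<\alpha\le2/L_f$. If $x^{k+1}\notin X^*$, then*

$$\operatorname{dist}_{X^*}(x^{k+1})\le\operatorname{dist}_{X^*}(x^k)-\alpha(\sigma_F-\delta).$$

*Proof.* Write $x=x^k$, $y=x^{k+1}$, $w=\pi_{X^*}(x)$, $z=\pi_{X^*}(y)$ and $u=(y-z)/\|y-z\|$. The set $X^*$ lies in the halfspace $\{v:\langle u,v-z\rangle\le0\}$, so (2) gives $F(v)\ge F(z)+\sigma_F\langle u,v-z\rangle$ for all $v$. Thus $\sigma_Fu-\nabla f(z)\in\partial h(z)$. By the definition of $y$, we also have $(x-y)/\alpha-g(x)\in\partial h(y)$. Monotonicity of $\partial h$ yields

$$\alpha\sigma_F\le\big\langle u,\;x-y-\alpha(g(x)-\nabla f(z))\big\rangle .$$

Add $\|y-z\|=\langle u,y-z\rangle\le\langle u,y-w\rangle$. Using $\nabla f(z)=\nabla f(w)$ and the nonexpansiveness of $I-\alpha\nabla f$, we get

$$\|y-z\|+\alpha\sigma_F\le\big\langle u,\;x-w-\alpha(\nabla f(x)-\nabla f(w))\big\rangle+\alpha\delta\le\|x-w\|+\alpha\delta.\qquad\square$$

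**Corollary 5.** *Let (2) hold, $0<\alpha\le2/L_f$ and $\delta<\sigma_F$. Then*

$$x^k\in X^*\qquad\text{for every }\;k\ge\frac{\operatorname{dist}_{X^*}(x^0)}{\alpha(\sigma_F-\delta)}.$$

*In particular, if $\delta<\sigma_F/5$, then $\lceil5\operatorname{dist}_{X^*}(x^0)/(4\alpha\sigma_F)\rceil$ iterations suffice.*

*Proof.* By Lemma 4 and induction, $\operatorname{dist}_{X^*}(x^k)\le\max\{0,\operatorname{dist}_{X^*}(x^0)-k\alpha(\sigma_F-\delta)\}$. $\square$

**Remark 6.** The inclusion $\sigma_Fu\in\partial F(z)$ is the easy half of the Burke–Ferris characterization of weak sharp minima [2]. The closest antecedent of Lemma 4 is the distance estimate of Pătraşcu and Irofti [8, Sec. 4] for the inexact proximal point method. There the error is added after the proximal step, so the iterates are only guaranteed to reach a neighborhood of $X^*$.

Finally, one example shows that the dependence on the noise is optimal. On $\mathbf R$, take $f=0$, $h=\sigma_F|\cdot|$, $g\equiv-\delta$ and $x^0\ge\alpha\sigma_F$. Then $x^{k+1}=\max\{0,x^k-\alpha(\sigma_F-\delta)\}$, so for $\delta<\sigma_F$ the count in Corollary 5 is attained. For $\delta=\sigma_F$ the iterates never move, and $|\mathcal G(x^k)|=\delta$ for all $k$. Hence neither the threshold $\delta<\sigma_F$ nor the limiting value $\delta^2$ of the first bound in Theorem 1 can be improved.

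## References

[1] S. Bonettini, M. Prato and S. Rebegoldi. Convergence of inexact forward–backward algorithms using the forward–backward envelope. *SIAM Journal on Optimization*, 30(4), 2020.

[2] J. V. Burke and M. C. Ferris. Weak sharp minima in mathematical programming. *SIAM Journal on Control and Optimization*, 31(5):1340–1359, 1993.

[3] M. C. Ferris. Finite termination of the proximal point algorithm. *Mathematical Programming*, 50:359–366, 1991.

[4] O. L. Mangasarian. A simple characterization of solution sets of convex programs. *Operations Research Letters*, 7(1):21–26, 1988.

[5] A. Nedić and D. P. Bertsekas. The effect of deterministic noise in subgradient methods. *Mathematical Programming*, 125(1):75–99, 2010.

[6] Y. Nesterov. How to make the gradients small. *Optima*, 88, 2012.

[7] A. Pătraşcu. Finite convergence of the inexact proximal gradient method to sharp minima. Preprint, *Optimization Online*, https://optimization-online.org/?p=20041.

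[8] A. Pătraşcu and P. Irofti. Complexity of inexact proximal point algorithm for minimizing convex functions with Holderian growth. arXiv:2108.04482, 2021.

[9] P. Patrinos and A. Bemporad. Proximal Newton methods for convex composite optimization. In *Proceedings of the IEEE Conference on Decision and Control*, pages 2358–2363, 2013.

[10] P. Pérez-Aros and E. Vilches. An enhanced Baillon–Haddad theorem for convex functions defined on convex sets. *Applied Mathematics and Optimization*, 83, 2021. arXiv:1904.04885.

[11] B. T. Polyak. Nonlinear programming methods in the presence of noise. *Mathematical Programming*, 14:87–97, 1978.

[12] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14(5):877–898, 1976.
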